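# Truncated Distances for the "Neural-Gas" Network and Their Application to a Short Proof of the Gradient Formula

Claude

*Autonomous unpublished manuscript*

***Abstract*—The neural-gas network adapts its reference vectors according to their distance ranks. The theorem of Martinetz, Berkovich, and Schulten identifies the average adaptation step with the negative gradient of a rank-weighted distortion error. In this paper, a short proof is given in which no rank is differentiated and no cell boundary is followed. It rests on two observations: 1) by linearity, it suffices to weight the $m$ nearest reference vectors by one and all others by zero, and 2) the error of a data point, as a function of a single reference vector, is then a constant plus a squared distance truncated at a fixed height. The proof covers arbitrary rank weights, every data density with finite second moment, continuous or not, and all pairwise distinct reference vectors. The moment and distinctness conditions are tacit in the original statement, and it is shown that neither can be omitted.**

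## I. Introduction

Learning rules for vector quantization are much easier to analyze when they descend a cost function. For rules based on competition, however, this property is not obvious, because the outcome of the competition jumps as the reference vectors move.

The neural-gas network [1] represents data points $\boldsymbol v\in V\subseteq\mathcal R^D$ with density $P(\boldsymbol v)$ by reference vectors $\boldsymbol w=(\boldsymbol w_1,\cdots,\boldsymbol w_N)$. The rank $k_i(\boldsymbol v,\boldsymbol w)$ counts the reference vectors strictly closer to $\boldsymbol v$ than $\boldsymbol w_i$. The adaptation step is

$$\Delta\boldsymbol w_i=\epsilon\, h(k_i(\boldsymbol v,\boldsymbol w))\,(\boldsymbol v-\boldsymbol w_i) \tag{1}$$

with step size $\epsilon$ and rank weights $h$, e.g., $h(k)=e^{-k/\lambda}$. Giving weight only to rank zero yields $K$-means clustering. The theorem of [1] says that the average of (1) is $-\epsilon\,\partial E/\partial\boldsymbol w_i$, where

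$$E=\frac12\sum_{j=1}^N\int_V d^Dv\,P(\boldsymbol v)\,h(k_j(\boldsymbol v,\boldsymbol w))\,(\boldsymbol v-\boldsymbol w_j)^2. \tag{2}$$

The direct approach, taken in [1], is to write each rank as a sum of Heaviside functions, differentiate, and cancel two sums of delta distributions. However, each delta distribution is multiplied by a factor $h'(k_j)$ that jumps on its support, so the calculation is a formal one. It makes no use of the distinctness of the reference vectors, without which its conclusion can be false (Appendix II).

A second approach divides the data space into cells and controls the effect of their motion. Jiang *et al.* [2] cancel the boundary integrals between adjacent Voronoi cells of order two, for a smooth density in the plane. Dasgupta *et al.* [3] treat $K$-means clustering for any density with finite second moment, by estimating the contribution of the points that change cells. Lepetz *et al.* [4] remove a thin tube around the cell boundaries. They obtain only an approximation of $E$ by differentiable functions, and they argue that the theorem fails for discontinuous densities.

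For a finite data set without ties, Cottrell *et al.* [5] obtain the gradient from the fact that the ranks are locally constant in $\boldsymbol w$. For a density this fact alone is not enough, since an arbitrarily small displacement can change the ranks on a set of positive probability.

## II. The "Truncated-Distance" Argument

In this paper, we give a proof that 1) removes the ranks from (2) before anything is differentiated, 2) needs no auxiliary lemma, and 3) assumes only a density with finite second moment and pairwise distinct reference vectors.

With the convention $h(N)=0$, any rank weights can be written as

$$h(k)=\sum_{m=1}^N\big(h(m-1)-h(m)\big)\,\mathbf 1[k<m],\qquad k=0,\cdots,N-1. \tag{3}$$

The weights $\mathbf 1[k<m]$ select the $m$ reference vectors nearest to $\boldsymbol v$. Suppose that only $\boldsymbol w_i$ moves. Of the resting vectors, the nearest $m-1$ are selected wherever $\boldsymbol w_i$ goes. One place remains, and $\boldsymbol w_i$ competes for it with a single rival, the $m$th nearest resting vector. If $b_m(\boldsymbol v)$ is the squared distance of this rival, the contested place costs

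$$\min\{(\boldsymbol v-\boldsymbol w_i)^2,\;b_m(\boldsymbol v)\}. \tag{4}$$

As a function of $\boldsymbol w_i$, this is a parabola cut off at a fixed height. Its gradient is $-2(\boldsymbol v-\boldsymbol w_i)$ when $\boldsymbol w_i$ wins and zero when it loses, which reproduces (1). The complete proof is given in Appendix I and can be read independently of the rest of the paper.

The ingredients have precedents. Decomposition (3) is standard for ordered weighted averages [6]. For $m=1$, expression (4) is the cost used in greedy quantization, where all points but one are frozen [7]. Differentiating the $K$-means error by dominated convergence is classical [8], [9]. Our contribution is the observation that, through (3) and (4), the theorem for all $N$ and $h$ reduces to differentiating the minimum of two numbers. We know of no earlier proof along these lines.

## III. The Gradient Formula on a Model Problem

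Since Appendix I allows discontinuous densities, it conflicts with the counterexample proposed in [4, Sec. 4.2]. That example can be solved in closed form. It has $D=1$, $N=2$, $h(0)=1$, $h(1)=0$, and a density equal to $p=1/(r-\ell)$ on an interval $[\ell,r]$ and zero elsewhere. The reference vectors are $w_1=-a+\zeta$ and $w_2=a$. We take $0\le\ell<\min\{a,r\}$ and $\zeta<2\min\{a,r\}$, so that the cell boundary $\zeta/2$ can cross the jump of the density at $\ell$.

For $\zeta\le2\ell$, all data belong to $w_2$, and $E$ has a constant value $E_0$. For $\zeta>2\ell$, the points of $[\ell,\zeta/2]$ belong to $w_1$ instead, and their squared error changes by $(v-w_1)^2-(v-w_2)^2=(2a-\zeta)(2v-\zeta)$. Integration gives

$$E=E_0-\frac p8\,(2a-\zeta)\,\big(\max\{\zeta-2\ell,\,0\}\big)^2. \tag{5}$$

In [4], nondifferentiability is inferred from the fact that different expressions hold on the two sides of $\zeta=2\ell$. However, the two branches of (5) meet with the same value and the same slope. Only the second derivative jumps, so the example agrees with the theorem.

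## IV. On the Complexity of the Proof

The laborious part of the arguments in [1]–[4] is the treatment of the data points at which ranks change. It appears there as delta terms, surface integrals, or estimates on thin regions. In Appendix I this part is replaced by the fact that truncating two numbers at the same height does not increase their difference.

A stricter comparison is with the shortest rigorous argument we can assemble from known parts. For decreasing $h$, the true ranking minimizes the weighted error over all $N!$ rankings, a property used in [5]. One may prove this by the rearrangement inequality, deduce a Lipschitz bound for the integrand of (2), check that the whole ranking is locally constant away from ties, and finish by dominated convergence as in [8], [9]. General $h$ requires in addition a decomposition into monotone parts, or else a Lipschitz lemma for sorted lists in place of the rearrangement inequality.

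Our proof shares the final step of that argument. It needs no rearrangement inequality, no minimization over permutations, and no statement about how a sorted list responds to perturbation, because the only list it sorts does not depend on the variable of differentiation.

## V. Discussion

We proved the neural-gas gradient formula for arbitrary rank weights, densities with finite second moment, and pairwise distinct reference vectors. The proof also shows why the jumps of the ranks contribute nothing. Seen from one reference vector, the cost function is, up to a constant, a superposition of truncated parabolas, and a change of rank is merely a kink in one of them.

The theorem concerns the average adaptation step for fixed $h$. Convergence of the stochastic iteration is a separate question, as is the asymptotic density of reference vectors studied in [1], and neither is addressed here.

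## Appendix I

We state and prove the theorem of [1, Appendix I], with its two tacit conditions made explicit.

*Theorem:* Let $P$ be a probability density on a measurable set $V\subseteq\mathcal R^D$ with $\int_V d^Dv\,P(\boldsymbol v)\,\boldsymbol v^2<\infty$, and let $h$ be any real function on $\{0,\cdots,N-1\}$. If $\boldsymbol w_1,\cdots,\boldsymbol w_N\in\mathcal R^D$ are pairwise distinct, then the function $E$ in (2) is differentiable with respect to each $\boldsymbol w_i$, and

$$-\frac{\partial E}{\partial\boldsymbol w_i}=\int_V d^Dv\,P(\boldsymbol v)\,h(k_i(\boldsymbol v,\boldsymbol w))\,(\boldsymbol v-\boldsymbol w_i). \tag{6}$$

*Proof:* Both (2) and the right side of (6) are linear in $h$, and the functions $\mathbf 1[k<m]$, $m=1,\cdots,N$, span all choices of $h$. We may therefore assume $h(k)=\mathbf 1[k<m]$.

Fix the $\boldsymbol w_j$ with $j\ne i$. Let $b_1(\boldsymbol v)\le\cdots\le b_{N-1}(\boldsymbol v)$ be their squared distances from $\boldsymbol v$, and put $b_N=\infty$. Outside finitely many hyperplanes, and hence for almost every $\boldsymbol v$, the $N$ squared distances are all different. The $m$ smallest are $b_1,\cdots,b_{m-1}$ and the smaller of $(\boldsymbol v-\boldsymbol w_i)^2$ and $b_m$. Thus, for every position of $\boldsymbol w_i$ different from the fixed vectors,

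$$E=\frac12\int_V d^Dv\,P(\boldsymbol v)\Big(b_1+\cdots+b_{m-1}+\min\{(\boldsymbol v-\boldsymbol w_i)^2,\,b_m\}\Big). \tag{7}$$

The $b$'s do not depend on $\boldsymbol w_i$. The gradient of the minimum is $-2(\boldsymbol v-\boldsymbol w_i)$ if $(\boldsymbol v-\boldsymbol w_i)^2<b_m$, in which case $k_i<m$. It is zero if $(\boldsymbol v-\boldsymbol w_i)^2>b_m$, in which case $k_i\ge m$. For almost every $\boldsymbol v$ it therefore equals $-2h(k_i)(\boldsymbol v-\boldsymbol w_i)$.

A displacement $\boldsymbol u$ of $\boldsymbol w_i$ with $\|\boldsymbol u\|\le1$ changes the minimum by no more than it changes $(\boldsymbol v-\boldsymbol w_i)^2$, hence by at most $(2\|\boldsymbol v-\boldsymbol w_i\|+1)\|\boldsymbol u\|$. The factor in parentheses is integrable against $P$. By dominated convergence we may differentiate (7) under the integral sign, which gives (6). ∎

## Appendix II

We show that the two conditions of the theorem cannot be omitted, and we record two by-products. None of this is needed for Appendix I.

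*1) The second moment.* Let the reference vectors be pairwise distinct, and let $h(k)\neq0$ for some $k$. For almost every $\boldsymbol v$ some reference vector has rank $k$, so

$$\sum_{j=1}^N|h(k_j)|\,(\boldsymbol v-\boldsymbol w_j)^2\ \ge\ |h(k)|\Big(\tfrac12\boldsymbol v^2-\max_j\boldsymbol w_j^2\Big). \tag{8}$$

Absolute convergence of the integrals in (2) thus forces a finite second moment. The converse is clear, so the condition only says that $E$ is well defined.

*2) Distinct reference vectors.* Take $D=1$, the uniform density on $[0,1]$, and $\boldsymbol w=(x,1,1)$ with $|x|<1$. The ranks are $(0,1,1)$ to the left of $c=(1+x)/2$ and $(2,0,0)$ to its right. Hence

$$\begin{aligned}2E={}&\int_0^c dv\,\big[h(0)(v-x)^2+2h(1)(v-1)^2\big]\\&+\int_c^1 dv\,\big[h(2)(v-x)^2+2h(0)(v-1)^2\big].\end{aligned} \tag{9}$$

At $x=0$ and $v=c$ both squares equal $1/4$, and $dc/dx=1/2$. At $x=0$ we therefore obtain

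$$-\frac{\partial E}{\partial w_1}=\int_0^1dv\,h(k_1)(v-w_1)+\frac{h(0)-2h(1)+h(2)}{16}. \tag{10}$$

For $h(k)=e^{-k/\lambda}$ the last term is $(1-e^{-1/\lambda})^2/16>0$. Thus (6) can fail even when the coinciding vectors do not include $\boldsymbol w_i$.

*3) Continuity of the gradient.* Under the conditions of the theorem, let $\boldsymbol w^{(n)}\to\boldsymbol w$. For each $\boldsymbol v$ without distance ties at $\boldsymbol w$, we have $k_i(\boldsymbol v,\boldsymbol w^{(n)})=k_i(\boldsymbol v,\boldsymbol w)$ for large $n$. By dominated convergence, the right side of (6) is continuous at $\boldsymbol w$. Hence $E$ is continuously differentiable, jointly in all reference vectors, on the set of pairwise distinct configurations.

*4) Distributions without a density.* Suppose that equal distances are ranked by index, so that the ranks always form a permutation of $0,\cdots,N-1$. Then the description of the $m$ smallest squared distances in Appendix I holds, with multiplicities, for every $\boldsymbol v$ and $\boldsymbol w$, and (7) holds for any distribution with finite second moment. With this convention, the same proof gives (6) for any such distribution, provided that the sets $\{\boldsymbol v:\|\boldsymbol v-\boldsymbol w_i\|=\|\boldsymbol v-\boldsymbol w_j\|\}$, $j\ne i$, have probability zero at the given $\boldsymbol w$. This includes the finite data sets without ties considered in [5].
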